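\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm,nohead]{geometry}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short proof of the robust Kantorovich theorem\\ for inexact Newton's method on cone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the semi-local convergence theorem of Ferreira and Silva for inexact Newton's method on cone inclusions in Banach spaces. The residual is compared with a convex function of the length of the path travelled by the iterates, and the gap between the two is shown never to decrease. No auxiliary Newton sequence and no change of base point are needed. When the starting point is perturbed, one estimate of the original statement requires a sign condition. We show this by an example, and we prove an estimate that holds without the condition and implies the original one under it.\\

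\noindent{\bf Keywords:} Cone inclusion, inexact Newton's method, majorant condition, semi-local convergence.
\end{abstract}

\section{Introduction}\label{sec:int}
This paper concerns the inclusion
\begin{equation}\label{eq:prob}
F(x)\in C.
\end{equation}
Throughout, $\X$ is a reflexive Banach space, $\Y$ is a Banach space, $\Omega\subseteq\X$ is open, $F:\Omega\to\Y$ is continuously Fr\'echet differentiable, and $C\subseteq\Y$ is a nonempty closed convex cone. Nonlinear equations and mixed systems of equations and inequalities have this form.

Robinson \cite{Rob1} extended Newton's method to \eqref{eq:prob} by taking, at each iterate, a step of least norm that solves the linearized inclusion. He proved a Kantorovich theorem for Lipschitz $F'$, assuming that $d\mapsto F'(x_0)d-C$ is surjective. Li and Ng \cite{LiNg} made the result affine invariant. Ferreira \cite{Fer} proved it under a majorant condition and in robust form, that is, for all starting points near $x_0$.

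Newton steps with a relative residual error go back to Dembo, Eisenstat and Steihaug \cite{DES}. For equations, Ferreira and Svaiter \cite{FSv} obtained a robust semi-local theorem with a fixed tolerance. Ferreira and Silva \cite[Theorem 2]{FSi} extended it to \eqref{eq:prob}, and Argyros, George and Erappa \cite{AGE} later obtained tighter majorants by restricting the domain. The proof in \cite{FSi} follows \cite{FSv}. It introduces an auxiliary iteration in the plane, an invariant region for that iteration, and a two-parameter family of subsets of $\X$. It then reaches other starting points by constructing a second majorant function. Thirteen auxiliary results are used, seven of which are quoted from other papers.

Our aim is to prove this theorem directly. Let $a_k$ be the size of the residual at the $k$th iterate, and let $t_k$ be the radius of the starting ball plus the lengths of the steps actually taken so far. We add an affine term to the majorant function to obtain a convex function $h$ with infimum zero, and we show that
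\[
h(t_k)-a_k\quad\text{is nonnegative and nondecreasing in }k.
\]
This one induction (Proposition~\ref{pr:main}) gives the existence of the iterates and the decay of the residual, for all starting points at once. The calculus of convex processes is replaced by the triangle inequality for one real-valued sublinear function. Only textbook facts on convex functions and weak compactness are used without proof.

Several ingredients are known. The function $f(t)+\kappa t$, inequality \eqref{eq:theta} and the chord estimate in Lemma~\ref{l:h}(i) appear in the proof of \cite[Lemma 4.2]{FSv}, where they control the auxiliary iteration. Lemma~\ref{l:h}(ii) is the usual gradient inequality for strongly convex functions. The integral inequality in Lemma~\ref{l:p} is a case of \cite[Lemma 2.1]{LiNg}. Lemma~\ref{l:F} restates estimates of \cite{Fer,FSi}; its last item is a form of Robinson's perturbation theorem \cite{Rob2}, proved here by the classical Lyusternik--Graves iteration. The passage from residuals to errors by a geometric series is also standard; see, for instance, \cite[Lemma 3.1]{Rou}. Our contribution is the monotone quantity along the actual iterates, and its use for perturbed starting points.

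Section~\ref{sec:not} fixes the notation. Section~\ref{sec:main} states the theorem, compares it with the statement in \cite{FSi}, and proves two preliminary lemmas. The theorem is proved in Section~\ref{sec:conv}. Section~\ref{sec:sc} contains special cases and a counterexample, and Section~\ref{sec:fr} some final remarks.

\subsection{Notation and auxiliary results}\label{sec:not}
We write $B(x,r)$ and $B[x,r]$ for open and closed balls, and $D^-$ for the left derivative. For $z\in\Omega$, let $T_zd:=F'(z)d-C$, so that $T_z^{-1}y=\{d\in\X: F'(z)d-y\in C\}$. The norm of a set is the infimum of the norms of its elements, and $\|\varnothing\|=+\infty$. For a linear map $A:\X\to\Y$, let $\|T_z^{-1}A\|:=\sup_{\|d\|\le1}\|T_z^{-1}(Ad)\|$; this is used only when $T_z$ is surjective. We shall work with the function
\[
p_z(y):=\|T_z^{-1}[-y]\|=\inf\{\|d\|:\ y+F'(z)d\in C\},\qquad y\in\Y,
\]
which is finite everywhere exactly when $T_z$ is surjective.

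\begin{lemma}\label{l:p}
Suppose that $p_z$ is finite everywhere. Then the infimum above is attained, and $p_z$ is sublinear, lower semicontinuous and zero exactly on $C$. If $u:[0,1]\to\Y$ and $\varphi:[0,1]\to\mathbb R$ are continuous and $p_z\circ u\le\varphi$, then $p_z(\int_0^1u)\le\int_0^1\varphi$.
\end{lemma}
\begin{proof}
Sublinearity holds because $C$ is a convex cone. Let $y_n\to y$ with $p_z(y_n)\le c$, and choose $d_n$ with $y_n+F'(z)d_n\in C$ and $\|d_n\|\le c+1/n$. By reflexivity, a subsequence of $\{d_n\}$ has a weak limit $d$. Then $\|d\|\le c$, and $y+F'(z)d\in C$ since $C$ is weakly closed. This proves lower semicontinuity. With $y_n=y$ and $c=p_z(y)$ it proves attainment, which identifies the zero set. For the last claim, apply sublinearity to Riemann sums and use lower semicontinuity.
\end{proof}

\section{Inexact Newton's method}\label{sec:main}
We first recall the definitions of \cite{FSi}. The function $F$ satisfies \emph{Robinson's condition} at $x_0\in\Omega$ if $T_{x_0}$ is surjective. Let $0<R<\infty$. A continuously differentiable $f:[0,R)\to\mathbb R$ is a \emph{majorant function} for $F$ at $x_0$ if $B(x_0,R)\subseteq\Omega$,
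\begin{equation}\label{eq:maj}
\big\|T_{x_0}^{-1}[F'(y)-F'(x)]\big\|\le f'(\|x-x_0\|+\|y-x\|)-f'(\|x-x_0\|)
\end{equation}
whenever $\|x-x_0\|+\|y-x\|<R$, and
\begin{itemize}
\item[\bf h1)] $f(0)>0$ and $f'(0)=-1$;
\item[\bf h2)] $f'$ is convex and strictly increasing;
\item[\bf h3)] $f$ has a zero in $(0,R)$.
\end{itemize}
Condition {\bf h4} of \cite{FSi}, that $f$ takes a negative value, is implicit in the choice of $\rho$ below. The \emph{inexact Newton's method} with starting point $z_0$ and tolerance $\theta$ sets $z_{k+1}:=z_k+d_k$, where
\begin{equation}\label{eq:method}
d_k\in\argmin_{d\in\X}\{\|d\|: F(z_k)+F'(z_k)d+r_k\in C\},\qquad
\max_{w\in\{-r_k,r_k\}}\|T_{x_0}^{-1}w\|\le\theta\,\|T_{x_0}^{-1}[-F(z_k)]\|.
\end{equation}

\begin{theorem}\label{th:main}
Let $F$ satisfy Robinson's condition at $x_0$, let $f$ be a majorant function for $F$ at $x_0$, and assume that $\|T_{x_0}^{-1}[-F(x_0)]\|\le f(0)$. Let $\beta:=\sup_{0\le t<R}(-f(t))$, fix $0\le\rho<\beta/2$, and put
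\[
\kappa_\rho:=\sup_{\rho<t<R}\frac{-(f(t)+2\rho)}{|f'(\rho)|(t-\rho)},\qquad
\lambda_\rho:=\sup\{t\in[\rho,R):\kappa_\rho+f'(t)<0\},\qquad
\tilde\theta_\rho:=\frac{\kappa_\rho}{2-\kappa_\rho}.
\]
Let $\theta\in[0,\tilde\theta_\rho]$ and $z_0\in B[x_0,\rho]$. Then the following statements hold.
\begin{itemize}
\item[\rm(a)] The sequence $\{z_k\}$ is well defined for all choices of $r_k$ and $d_k$ in \eqref{eq:method}. It stays in $B(z_0,\lambda_\rho)$ and converges to a point $x_*\in\Omega\cap B[x_0,\lambda_\rho]$ with $F(x_*)\in C$. Moreover,
\begin{equation}\label{eq:res}
\|T_{z_0}^{-1}[-F(z_k)]\|\le\Big(\frac{1+\theta^2}{2}\Big)^k[f(0)+2\rho],\qquad k\ge0.
\end{equation}
\item[\rm(b)] If $\lambda_\rho<R$, then
\begin{equation}\label{eq:step}
\|d_k\|\le(1+\theta)\left[\frac{D^-f'(\lambda_\rho)}{2\kappa_\rho}\|d_{k-1}\|+\frac{\theta}{1-\theta}\,\frac{2-\kappa_\rho}{\kappa_\rho}\right]\|d_{k-1}\|,\qquad k\ge1.
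\end{equation}
In particular, if \ {\bf h5)} $\lambda_\rho<R-\rho$ \ holds and $f'(\lambda_\rho+\rho)<0$, then
\begin{equation}\label{eq:stepFS}
\|d_k\|\le\frac{1+\theta}{1-\theta}\left[\frac{1+\theta}{2}\,\frac{D^-f'(\lambda_\rho+\rho)}{|f'(\lambda_\rho+\rho)|}\|d_{k-1}\|+\theta\,\frac{2|f'(\rho)|+f'(\lambda_\rho+\rho)}{|f'(\lambda_\rho+\rho)|}\right]\|d_{k-1}\|,\qquad k\ge1.
\end{equation}
\item[\rm(c)] With the convention $0/0=0$,
\begin{equation}\label{eq:Q}
\limsup_{k\to\infty}\frac{\|x_*-z_{k+1}\|}{\|x_*-z_k\|}\le\frac{1+\theta}{1-\theta}\,\frac{\theta(2-\kappa_\rho)}{\kappa_\rho}\le\frac{1+\theta}{1-\theta}\left[\frac{1+\theta}{2}+\frac{2\theta}{\kappa_\rho}\right].
\end{equation}
If $\theta<\big[-2(\kappa_\rho+1)+\sqrt{4(\kappa_\rho+1)^2+\kappa_\rho(4+\kappa_\rho)}\,\big]/(4+\kappa_\rho)$, then the last bound is less than $1$, so the convergence is $Q$-linear.
\end{itemize}
\end{theorem}

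\begin{remark}
This is \cite[Theorem 2]{FSi} with one correction. There, \eqref{eq:stepFS} is asserted without the condition $f'(\lambda_\rho+\rho)<0$. For $\rho=0$ the condition follows from {\bf h5}, because $f'(\lambda_0)=-\kappa_0$. For $\rho>0$, \eqref{eq:stepFS} can be false without it, as Section~\ref{sec:ex} shows. The proof in \cite{FSi} in fact works with a different radius and a different residual test; Remark~\ref{r:other} derives that version too, with no sign condition. Estimate \eqref{eq:step}, the first bound in \eqref{eq:Q}, and the validity of (c) without {\bf h5} go beyond the original statement.
\end{remark}

From now on the hypotheses of Theorem~\ref{th:main} are in force, and we abbreviate
\[
p:=p_{x_0},\qquad \kappa:=\kappa_\rho,\qquad \lambda:=\lambda_\rho,\qquad m:=-f'(\rho),\qquad \delta:=1-m=f'(\rho)-f'(0).
\]

\subsection{Preliminary results}
\subsubsection{The majorant function}
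By {\bf h1} and {\bf h2} we have $f(t)>-t$. Hence $\rho<\beta\le R$ and $f+2\rho>\rho$ on $[0,\rho]$. Since $2\rho<\beta$, the convex function $f+2\rho$ is negative somewhere in $(\rho,R)$, so $0<m\le1$ and $\kappa>0$. Comparing it with its tangent at $\rho$ gives $\kappa\le1-(f(\rho)+2\rho)/(mR)<1$. Thus $\tilde\theta_\rho<1$, and the assumption $\theta\le\tilde\theta_\rho$ reads
\begin{equation}\label{eq:theta}
(1+\theta)(1-\kappa)\le1-\theta.
\end{equation}
Define
\[
h(t):=f(t)+2\rho+\kappa m(t-\rho),\qquad \rho\le t<R.
\]
Then
\[
h(\rho)>\rho,\qquad h'(\rho)=-(1-\kappa)m<0,\qquad \inf h=0,
\]
where the last equality follows from the definition of $\kappa$ and $R<\infty$. The functions $f$ and $h$ have the same linearization error,
\[
e(t,s):=f(t+s)-f(t)-f'(t)s=\int_0^s[f'(t+u)-f'(t)]\,du,\qquad t,s\ge0,\quad t+s<R.
\]

\begin{lemma}\label{l:h}
Let $t\in[\rho,R)$ and suppose that $w:=-h'(t)>0$. Then $h(t)>0$, and:
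\begin{itemize}
\item[\rm(i)] if $0\le ws\le h(t)$, then $t+s<R$, \ $h'(t+s)<0$ \ and \ $e(t,s)\le(ws)^2/(2h(t))$;
\item[\rm(ii)] $2\delta h(t)\le\rho w^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $h\ge0$ and $h'(t)<0$, we have $h(t)>0$.

(i) Put $\ell:=h(t)/w$. We have $h\ge h(t)$ on $[\rho,t]$, and $h(t+u)=w(\ell-u)+e(t,u)$, where $e(t,u)$ is positive and increasing for $u>0$. So $h$ is bounded away from zero on $[\rho,t+\ell]\cap[\rho,R)$. As $\inf h=0$, it takes smaller values to the right of $t+\ell$. Therefore $t+\ell<R$ and $h'(t+\ell)<0$, which gives the first two claims. It also gives $f'(t+\ell)-f'(t)<w$, so $f'(t+u)-f'(t)\le wu/\ell$ for $0\le u\le\ell$, by convexity of $f'$. Integration over $[0,s]$ yields the third claim.

(ii) If $\rho=0$, both sides vanish. Otherwise, by convexity, all difference quotients of $f'$ on $[\rho,R)$ are at least $L:=\delta/\rho>0$. Hence, for $u\in[\rho,R)$,
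\[
h(u)\ge h(t)-w(u-t)+\frac L2(u-t)^2\ge h(t)-\frac{w^2}{2L}.
\]
Take the infimum over $u$.
\end{proof}

\subsubsection{Relationships between the majorant and nonlinear functions}
Since $f'$ is convex, $f'(t+s)-f'(t)$ is nondecreasing in $t$ for each $s\ge0$. So \eqref{eq:maj}, applied to the vector $-d$, gives
\begin{equation}\label{eq:majp}
p\big([F'(y)-F'(x)]d\big)\le\big[f'(t+\|y-x\|)-f'(t)\big]\|d\|,\qquad d\in\X,
\end{equation}
whenever $\|x-x_0\|\le t$ and $t+\|y-x\|<R$.

\begin{lemma}\label{l:F}
Let $\|x-x_0\|\le t<R$ and $d\in\X$. Then:
\begin{itemize}
\item[\rm(i)] $p(F'(x)d)\le(2+f'(t))\|d\|$;
\item[\rm(ii)] if $t+\|d\|<R$, then $p(F(x+d))\le p(F(x)+F'(x)d)+e(t,\|d\|)$;
\item[\rm(iii)] if $f'(t)<0$, then $p_x(y)\le p(y)/|f'(t)|$ for all $y\in\Y$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $A:=F'(x)-F'(x_0)$ and $c:=1+f'(t)\ge0$. By \eqref{eq:majp} for the pair $x_0,x$, we have $p(Au)\le c\|u\|$ for all $u\in\X$. Also $p(F'(x_0)d)\le\|d\|$, because $0\in C$. This proves (i). For (ii), apply Lemma~\ref{l:p} and \eqref{eq:majp} to
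\[
F(x+d)=F(x)+F'(x)d+\int_0^1[F'(x+\tau d)-F'(x)]d\;d\tau .
\]
In (iii) we have $c<1$. Starting from $y_0:=y$, choose $u_j$ with $y_j+F'(x_0)u_j\in C$ and $\|u_j\|=p(y_j)$, and set $y_{j+1}:=Au_j$. Then $\|u_j\|\le c^jp(y)$, so $y_j\to0$ and $u:=\sum_j u_j$ satisfies $\|u\|\le p(y)/(1-c)$. Summing the inclusions $y_j-y_{j+1}+F'(x)u_j\in C$ gives $y+F'(x)u\in C$.
\end{proof}

\section{Convergence analysis of the inexact Newton method}\label{sec:conv}
\subsection{The inexact Newton iteration}
To a run of the method we attach the numbers
\[
a_k:=p(F(z_k)),\qquad s_k:=\|d_k\|,\qquad t_k:=\rho+\sum_{j<k}s_j,\qquad w_k:=-h'(t_k),\qquad G_k:=h(t_k)-a_k.
\]
Thus $\|z_k-x_0\|\le t_k$, and \eqref{eq:method} gives $p(\pm r_k)\le\theta a_k$ and $s_k=p_{z_k}(F(z_k)+r_k)$.

\begin{proposition}\label{pr:main}
The method is well defined. For every $k\ge0$ we have $t_k<R$, $w_k>0$, $G_k\ge0$, and
\begin{gather}
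|f'(t_k)|\,s_k\le(1+\theta)a_k,\qquad w_ks_k\le(1-\theta)a_k,\label{eq:s}\\
a_{k+1}\le\theta a_k+e(t_k,s_k)\le\frac{1+\theta^2}{2}\,a_k,\label{eq:a}\\
G_{k+1}\ge h(t_k)-\theta a_k-w_ks_k\ge G_k.\label{eq:G}
\end{gather}
\end{proposition}
\begin{proof}
We know that $t_0=\rho<R$ and $w_0>0$. Lemma~\ref{l:F}(i) and (ii), with $x=x_0$, $t=0$ and $d=z_0-x_0$, give $a_0\le f(0)+\rho+e(0,\rho)=h(\rho)$. So $G_0\ge0$.

Suppose that $t_k<R$, $w_k>0$ and $G_k\ge0$. Then $f'(t_k)=-w_k-\kappa m<0$. By Lemmas~\ref{l:F}(iii) and~\ref{l:p}, a step $d_k$ exists for every admissible $r_k$ (for instance $r_k=0$), and it satisfies the first inequality in \eqref{eq:s}. Since $|f'(t_k)|\le m$,
\[
w_k=|f'(t_k)|-\kappa m\le(1-\kappa)|f'(t_k)|,
\]
so the second inequality in \eqref{eq:s} follows from \eqref{eq:theta}. As $a_k\le h(t_k)$, Lemma~\ref{l:h}(i) now gives $t_{k+1}<R$, $w_{k+1}>0$ and $e(t_k,s_k)\le(1-\theta)^2a_k/2$.

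Because $F(z_k)+F'(z_k)d_k\in C-r_k$, we have $p(F(z_k)+F'(z_k)d_k)\le\theta a_k$, and Lemma~\ref{l:F}(ii) yields \eqref{eq:a}. Finally, subtract the first inequality in \eqref{eq:a} from the identity
\[
h(t_{k+1})=h(t_k)-w_ks_k+e(t_k,s_k).
\]
The linearization error cancels, and with \eqref{eq:s} we obtain \eqref{eq:G}. In particular $G_{k+1}\ge0$.
\end{proof}

The iterates therefore have finite total length, and their residuals decay geometrically. The next result locates them in the ball named in the theorem.

\begin{proposition}\label{pr:rad}
We have $f'(t_k)<-\kappa$, and hence $t_k<\lambda$, for every $k$. Moreover, $\hat t:=\lim t_k<R$.
\end{proposition}
\begin{proof}
A run with tolerance $\theta$ is also a run with tolerance $\tilde\theta_\rho$, so we may assume $\theta=\tilde\theta_\rho\ge\kappa/2$. We claim that
\begin{equation}\label{eq:gap}
G_2>\kappa^2\delta\rho/2.
\end{equation}
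We use the bound $G_{k+1}\ge(1-\theta)h(t_k)-w_ks_k$, which follows from \eqref{eq:G}.

Suppose first that $s_0\le\rho$. By \eqref{eq:theta}, $1-\theta\ge(1+\theta)w_0$. By Lemma~\ref{l:h}(ii), $\rho w_0\ge\rho w_0^2\ge2\delta\rho$. Since $h(\rho)>\rho$, we get $G_2\ge G_1>\theta w_0\rho\ge\kappa\delta\rho$, which implies \eqref{eq:gap}.

Suppose now that $s_0>\rho$. Then $f'(t_1)>f'(2\rho)\ge f'(\rho)+\delta$, that is, $m>|f'(t_1)|+\delta$. Hence $0<w_1<(1-\kappa)|f'(t_1)|-\kappa\delta$. Using \eqref{eq:s}, \eqref{eq:theta} and $|f'(t_1)|\le1$, we find
\[
w_1s_1\le w_1\,\frac{(1+\theta)h(t_1)}{|f'(t_1)|}<(1-\theta-\kappa\delta)\,h(t_1).
\]
Thus $G_2>\kappa\delta h(t_1)$. Since $h(t_1)\ge h(\rho)-w_0s_0\ge\theta h(\rho)\ge\kappa\rho/2$, we again have \eqref{eq:gap}.

The sequence $\{h(t_k)\}$ is nonincreasing, and $h(t_k)\ge G_k\ge G_2$ for $k\ge2$. So $h(t_k)\ge G_2$ for all $k$. If $\rho>0$, then \eqref{eq:gap} and Lemma~\ref{l:h}(ii) give $w_k>\kappa\delta$; if $\rho=0$, this holds because $\delta=0$. Hence $-f'(t_k)=w_k+\kappa m>\kappa$. Lastly, $h$ decreases on each $[\rho,t_k]$, so $\hat t=R$ would force $\inf h\ge G_2>0$, which is false.
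\end{proof}

\subsection{Convergence analysis}
\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
(a) The sequence is well defined by Proposition~\ref{pr:main}. By Proposition~\ref{pr:rad}, $\|z_k-z_0\|\le t_k-\rho<\lambda$. Since $\sum s_k<\infty$, the sequence converges to some $x_*\in B[x_0,\hat t\,]\subseteq\Omega\cap B[x_0,\lambda]$. By \eqref{eq:a},
\[
a_k\le\Big(\frac{1+\theta^2}{2}\Big)^kh(\rho)\longrightarrow0,
\]
so Lemma~\ref{l:p} gives $p(F(x_*))=0$, that is, $F(x_*)\in C$. Lemma~\ref{l:h}(ii) gives $\delta h(\rho)\le\rho m^2$, and convexity gives $f(\rho)+m\rho\le f(0)$. Therefore
\begin{equation}\label{eq:const}
\frac{h(\rho)}{m}=h(\rho)+\frac{\delta h(\rho)}{m}\le f(\rho)+2\rho+m\rho\le f(0)+2\rho.
\end{equation}
As $p_{z_0}\le p/m$ by Lemma~\ref{l:F}(iii), estimate \eqref{eq:res} follows.

(b) Let $D:=D^-f'(\tau)$, where $\tau=\lambda$ if $\lambda<R$, and $\tau$ is any point of $(\hat t,R)$ otherwise. By {\bf h2}, $D$ is a Lipschitz constant of $f'$ on $[0,\hat t\,]$. Since $f'(\hat t)\le-\kappa$, we obtain from \eqref{eq:s}, \eqref{eq:a} and Lemma~\ref{l:F}(i) that
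\begin{equation}\label{eq:three}
\kappa s_k\le(1+\theta)a_k,\qquad a_{k+1}\le\theta a_k+\frac D2s_k^2,\qquad p(F'(x)d)\le(2-\kappa)\|d\|\quad\text{for }x\in B[x_0,\hat t\,].
\end{equation}
The inclusion $F(z_k)\in C+F'(z_k)(-d_k)-r_k$ then gives $(1-\theta)a_k\le(2-\kappa)s_k$. Hence
\[
\kappa s_{k+1}\le(1+\theta)\Big[\frac D2s_k^2+\frac{\theta(2-\kappa)}{1-\theta}\,s_k\Big],
\]
which is \eqref{eq:step} when $\lambda<R$. Now assume {\bf h5} and $v:=-f'(\lambda+\rho)>0$. Then $f'(\lambda)=-\kappa$, and convexity of $f'$ gives $v\le\kappa-\delta\le\kappa m\le\kappa$. Consequently,
\begin{equation}\label{eq:compare}
\frac{D^-f'(\lambda)}{\kappa}\le\frac{D^-f'(\lambda+\rho)}{v},\qquad\frac{2-\kappa}{\kappa}\le\frac{2m-v}{v},
\end{equation}
so \eqref{eq:step} implies \eqref{eq:stepFS}.

(c) Fix $\sigma\in(\theta,1)$. The first two inequalities in \eqref{eq:three} give $a_{k+1}\le\theta a_k+O(a_k^2)$, so $a_{k+1}\le\sigma a_k$ for all large $k$. Since $F(x_*)\in C$, integrating the third inequality along the segment from $x_*$ to $z_k$ gives
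\[
a_k\le p\big(F(z_k)-F(x_*)\big)\le(2-\kappa)\|x_*-z_k\|.
\]
Thus, for large $k$,
\[
\|x_*-z_{k+1}\|\le\sum_{j>k}s_j\le\frac{1+\theta}{\kappa}\,\frac{\sigma}{1-\sigma}\,a_k\le\frac{1+\theta}{1-\sigma}\,\frac{\sigma(2-\kappa)}{\kappa}\,\|x_*-z_k\|.
\]
Letting $\sigma\downarrow\theta$ proves \eqref{eq:Q}. The last bound in \eqref{eq:Q} is less than $1$ exactly when $(4+\kappa)\theta^2+4(1+\kappa)\theta-\kappa<0$, which is the stated condition on $\theta$.
\end{proof}

\begin{remark}\label{r:other}
For $\rho>0$, the argument in \cite{FSi} passes to the base point $z_0$ and the function $g(t):=[f(t+\rho)+2\rho]/m$. This replaces $T_{x_0}$ by $T_{z_0}$ in \eqref{eq:method}, and it replaces $\lambda_\rho$ by
\[
\lambda':=\sup\{t\in[0,R-\rho):\kappa+g'(t)<0\},
\]
which in general is a different number. That version is contained in Theorem~\ref{th:main}. Indeed, $p_{z_0}\le p/m$ gives Robinson's condition at $z_0$. Together with \eqref{eq:majp} for $t=\rho+\|x-z_0\|$, it shows that $g$ is a majorant function for $F$ at $z_0$. Also $p_{z_0}(F(z_0))\le g(0)\le f(0)+2\rho$, by \eqref{eq:const}. The theorem with $(z_0,g,0)$ in place of $(x_0,f,\rho)$ then yields \eqref{eq:res}, \eqref{eq:Q}, containment in $B(z_0,\lambda')$ and convergence to a solution in $B[z_0,\lambda']$. If $\lambda'<R-\rho$, it also yields \eqref{eq:stepFS} with $\lambda'$ in place of $\lambda_\rho$, with no sign condition.

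This last estimate holds for the test in \eqref{eq:method} as well. We have $\lambda\le\lambda'+\rho<R$ and $-f'(\lambda'+\rho)=\kappa m$, so \eqref{eq:compare} remains valid with $\lambda'+\rho$ in place of $\lambda+\rho$ and $v=\kappa m$.
\end{remark}

\section{Special cases}\label{sec:sc}
\subsection{The majorants of Kantorovich and Smale}
Take $\rho=0$ and $\|T_{x_0}^{-1}[-F(x_0)]\|\le b$, with $b>0$. The two applications in \cite[Section 4]{FSi} correspond to two choices of $f$. If $f(t)=Lt^2/2-t+b$ is a majorant function on $[0,1/L)$ and $2bL<1$, then Theorem~\ref{th:main} applies with
\[
\kappa_0=1-\sqrt{2bL},\qquad\lambda_0=\frac{\sqrt{2bL}}{L},\qquad\tilde\theta_0=\frac{1-\sqrt{2bL}}{1+\sqrt{2bL}}.
\]
If $f(t)=t/(1-\gamma t)-2t+b$ is a majorant function on $[0,1/\gamma)$ and $\gamma b<3-2\sqrt2$, then it applies with
\[
\kappa_0=1-2\sqrt{\gamma b}-\gamma b,\qquad\lambda_0=\frac{b}{\sqrt{\gamma b}+\gamma b},\qquad\tilde\theta_0=\frac{1-2\sqrt{\gamma b}-\gamma b}{1+2\sqrt{\gamma b}+\gamma b}.
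\]
In both cases {\bf h5} and the sign condition hold, so the correction does not affect these applications.

\subsection{A case in which the sign condition is needed}\label{sec:ex}
Let $\X=\Y=\Omega=\mathbb R^2$ with the maximum norm. Take $C=\{0\}$, $x_0=0$, $b=19/200$, $R=2$, and
\[
F(u,v):=\Big(u-\frac{u^2}{2}-b,\ v\Big),\qquad f(t):=b-t+\frac{t^2}{2}+50\max\{t-1,0\}^2.
\]
Here $F'(0)=I$, $\|F(0)\|=b$, the derivative $F'$ is $1$-Lipschitz, and $f'(t+s)-f'(t)\ge s$. So $f$ is a majorant function. Since $\beta=81/200$, we may take $\rho=1/5$, and then $m=4/5$. The supremum defining $\kappa$ is attained at $t=1/5+\sqrt{63}/10<1$, and
\[
\kappa=1-\frac{\sqrt{63}}{8}<\frac1{100},\qquad\lambda=\frac{\sqrt{63}}{8},\qquad f'(\lambda+\rho)=101\Big(\frac{\sqrt{63}}{8}-\frac45\Big)>19.
\]
In particular, {\bf h5} holds.

Let $\theta=\tilde\theta_\rho$ and $z_0=(1/10,\varepsilon)$ with $\varepsilon>0$ small. Then $z_0\in B(x_0,\rho)$, $F(z_0)=(0,\varepsilon)$ and $F'(z_0)=\operatorname{diag}(9/10,1)$. The admissible errors $r_0=-\theta\varepsilon(1,1)$ and $r_1=\theta F(z_1)$ give
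\[
d_0=\Big(\frac{10}{9}\theta\varepsilon,\,-(1-\theta)\varepsilon\Big),\qquad F(z_1)=\theta\varepsilon(1,1)+O(\varepsilon^2),\qquad\|d_1\|=\frac{10}{9}\theta(1+\theta)\varepsilon+O(\varepsilon^2).
\]
Suppose that \eqref{eq:stepFS} held for $k=1$. Dividing it by $\|d_0\|=(1-\theta)\varepsilon$ and letting $\varepsilon\downarrow0$, we would obtain
\[
\frac{10}{9}\le1+\frac{2m}{f'(\lambda+\rho)}<1+\frac{8}{95},
\]
which is false. Thus all the hypotheses of \cite[Theorem 2]{FSi} hold, but \eqref{eq:stepFS} fails for small $\varepsilon$.

\section{Final remarks}\label{sec:fr}
The proof rests on the cancellation leading to \eqref{eq:G}: the linearization error that may enlarge the residual is exactly the amount by which $h$ lies above its tangent. This holds for a step of any length, so the steps actually taken need not be compared with those of a model iteration. The argument also covers variable tolerances $\theta_k\le\tilde\theta_\rho$ with $\theta_k\to0$. In that case $a_{k+1}\le\theta_ka_k+O(a_k^2)$, every $\sigma\in(0,1)$ is allowed in the proof of (c), and the convergence is $Q$-superlinear.

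\end{document}
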